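# On the Cost of Composing Generative Paths: A Sharp Criterion and an Optimal Exponent Schedule for Diffusion Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio-of-densities steering combines a global diffusion expert with constraint experts through Bayes' rule. Path existence says whether the intermediate densities are defined, but not what a correct sample costs. We determine this worst-case cost, over all algorithms with oracle access to the experts, to leading exponential order. We assume bounded data, a fixed number of constraints, conditions drawn from the data law, a polynomially bounded terminal signal-to-noise ratio, and a Bayes identity that nearly holds at the last noise level. The global expert may be learned. The constraint likelihoods must be exact, or accurate and calibrated.

When the constraints act on disjoint fragments, or all act on the whole sample, the cost in dimension $D$ is $\exp(\kappa\pm O(D^{3/4}))$ calls. Here $\kappa$ is the value at which two capacity curves of the noise schedule cross. For one variance-preserving schedule ending at noise level $\alpha_{\rm end}$, and constraints of total dimension $d$, we have $e^\kappa=\alpha_{\rm end}^{-dD/(d+D)}$. A Feynman–Kac sampler attains this cost by switching its exponent from 0 to 1 at the crossing time, and expert errors enter its bound additively. For two conditions on the whole sample, the same sampler with a constant exponent is exponentially worse. Without calibration, exponentially small errors can defeat every algorithm that evaluates the experts only at the requested conditions.

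## 1 Introduction

Modular generation replaces a task-specific model by a library of pretrained experts. Lee et al. (2026) develop this idea for experts with different supports and noise schedules. Their main example is scaffold decoration, where a topology $A$ constrains a scaffold $x_1$ and a binding pocket $B$ constrains the whole molecule $x$:
$$p(x\mid A,B)\ \propto\ p(x\mid B)\,\frac{p(x_1\mid A)}{p(x_1)}.$$
They show that the noised version of such a ratio can fail to be normalizable, which they call Marginal Path Collapse. Their method, ACE, repairs the path with time-varying exponents.

**On the Cost Gap.** A path can exist and still be very hard to follow. Three questions therefore remain. How many evaluations does composition require? Which exponent schedule is best? How do the experts' errors propagate? Lee et al. list the last two as future directions. We answer all three in the worst case, for the Bayesian target (guidance scale one) and under the assumptions of Section 2.1.

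**1. Diagnosis: the Capacity Criterion.** Two curves matter. One is the information that the global expert's noisy state can already hold. The other is the information that the constrained coordinates have yet to receive. Their crossing value $\kappa$ is the optimal cost exponent for disjoint fragments and for conjunctions of global conditions (Theorem 2.1).

**2. Solution: Switched Exponents.** Leaving the constraints off until the crossing time, and then turning them fully on, attains $\kappa$ (Theorem 2.2). A constant exponent need not (Proposition 3.1).

**3. Error Propagation.** With a calibrated ratio, errors add, although the number of particles is exponential. With separately learned experts, exponentially small errors can make the target unidentifiable from the experts at the requested conditions (Propositions 3.2 and 3.3).

**Table 1.** Worst-case log-cost for two conditions on the whole sample, up to $O(D^{3/4})$. Here $K_{\rm end}=D\log(1/\alpha_{\rm end})$.

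| Method | Log-cost |
|---|---|
| Reweighting samples of the global expert | $\ge K_{\rm end}$ |
| Algorithm 1, constant exponent | $\ge \frac23K_{\rm end}$ |
| **Algorithm 1, switched exponent** | $\le \frac12K_{\rm end}$ |
| Any algorithm | $\ge \frac12K_{\rm end}$ |

## 2 Method

**Step 1.** Evaluate each constraint expert at the signal-to-noise ratio (SNR) of the global expert.

**Step 2.** Find the time $t^*$ at which the two capacity curves cross.

**Step 3.** Run a particle sampler with exponent $\gamma(t)=\mathbf 1\{t\ge t^*\}$.

### 2.1 Preliminaries: Heterogeneous Bayesian Composition

**Data and conditions.** The data $X\in\mathbb R^D$ consist of $s$ blocks $X_r\in\mathbb R^{d_r}$ with $|X_r|^2\le d_r$. Any bounded data can be rescaled to this form. Let $P$ be a joint law of $X$ and of finite-valued labels $B$ and $A=(A_1,\dots,A_m)$. Constraint $j$ acts on a set $I_j$ of blocks. Two layouts are central.

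- **Fragments.** The blocks are $1,\dots,m$ and possibly a free block $0$, and $I_j=\{j\}$.
- **Conjunction.** There is one block, and every constraint acts on it.

**Schedules.** The global expert noises block $r$ as $\alpha_{r,t}\xi+\beta_{r,t}X_r$, with $\xi$ standard Gaussian and $t\in[0,t_{\rm end}]$. Its SNR $\lambda_r(t)=\beta_{r,t}^2/\alpha_{r,t}^2$ is continuous and nondecreasing, and $\lambda_r(0)=0$. We use the equivalent rescaled process
$$Y_r(t)=\lambda_r(t)X_r+W_r(\lambda_r(t)),$$
where the $W_r$ are independent Brownian motions. The state $Y(t)$ is sufficient for the path up to time $t$.

The constraint experts may have their own schedules. We assume that they can be evaluated at the SNRs $\lambda_r(t)$. For a one-block expert whose schedule covers this range, that is only a change of time.

**The composed path.** Write $q_t(y\mid b)$ for the noised law of the global expert, and $q_{j,t}$ for the noised laws on $I_j$. The path is
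$$h_t(y)=q_t(y\mid b)\prod_{j=1}^m\left(\frac{q_{j,t}(y_{I_j}\mid a_j)}{q_{j,t}(y_{I_j})}\right)^{\gamma(t)}.\tag{1}$$
The $j$-th ratio equals $\rho_{j,t}(a_j)/P(a_j)$, where $\rho_{j,t}(a_j)=P(a_j\mid Y_{I_j}(t)=y_{I_j})$. It is bounded, so this path never collapses when $\gamma\ge0$. Put $\rho_t(a)=\prod_j\rho_{j,t}(a_j)$.

**Task.** An algorithm receives $(A,B)\sim P$. Its *error* is the total variation distance between its output law and $P(Y(t_{\rm end})\in\cdot\mid A,B)$, averaged over the labels. The *endpoint defect* is
$$\eta=\mathbb E\,\mathrm{TV}\big(P(A\in\cdot\mid Y(t_{\rm end}),B),\ \rho_{t_{\rm end}}\big).$$
It measures how far the Bayes identity is from holding at the last noise level. We assume no such identity at earlier times.

**Asymptotic conventions.** Fix $m$, $s$ and a constant $C_0$. Assume that all $\lambda_r(t_{\rm end})\le D^{C_0}$, and take an accuracy $\varepsilon\in[D^{-C_0},1)$. Other constants depend only on $m,s,C_0$, and $D$ is large. Put $\tau=D^{3/4}$. A quantity is *negligible* if it is at most $e^{-c\sqrt D}$.

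Fix a grid $0=t_0<\dots<t_T=t_{\rm end}$, with $T$ polynomial in $D$, such that
$$\delta_{r,k}:=\lambda_r(t_{k+1})-\lambda_r(t_k)\le\varepsilon^2/D.$$
A subscript $k$ refers to time $t_k$.

**Oracles.** A *call* is one evaluation of a denoiser (equivalently, a score) or of a constraint likelihood. The global denoiser $\hat x_t(y,b)$ takes values in the product of the balls $|x_r|^2\le d_r$. It approximates $\bar x_t(y,b)=\mathbb E[X\mid Y(t)=y,B=b]$, with error
$$\zeta^2=\sum_{k<T}\sum_r\delta_{r,k}\,\mathbb E\,|(\hat x_k-\bar x_k)_r(Y_k,B)|^2.$$

The constraints are accessed through a *guide* $g_k(a)=\prod_jg_{j,k}(a_j)>0$, which approximates $\rho_k(a)$ and may depend on the path up to step $k$. We require it to be *calibrated*: $\sum_ag_k(a)\le1$ on every path. Its error is
$$\eta_g=P\big(\exists k:\ g_k(A)<e^{-\tau}\rho_k(A)\big)+\tfrac12\,\mathbb E\sum_a|g_T(a)-\rho_T(a)|.$$
All errors are measured under the true law only. Proposition 3.2 builds guides from denoisers.

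### 2.2 Why a Valid Path Can Be Expensive

Suppose that the global expert is uniform on $e^{u}$ random points, of which exactly one satisfies the constraints. While the noisy state holds fewer than $u$ nats, an accurate denoiser need not reveal any of these points. Afterwards, it need only reveal points that the query already resembles.

The constraint experts do help, because they narrow down the constrained coordinates. For the solution to be unique, however, the constraints must carry $u$ nats. For their help to be useless, the candidates they leave must still fill the noisy state. The hardest instance balances these two requirements.

### 2.3 Capacity Criterion

Let $c_r(t)=\frac{d_r}2\log(1+\lambda_r(t))$ be the Gaussian channel capacity of block $r$. Define
$$K(t)=\sum_rc_r(t),\qquad R(t)=\sum_{j=1}^m\sum_{r\in I_j}\big(c_r(t_{\rm end})-c_r(t)\big),\qquad \kappa=\max_t\min\{K(t),R(t)\}.$$
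The curve $K$ increases from zero and $R$ decreases to zero. Hence there is a time $t^*$ with $K(t^*)=R(t^*)=\kappa$.

> **Theorem 2.1 (Capacity Criterion).** Take the fragment or the conjunction layout, with any schedules as above. There is a constant $C$ such that:
>
> **(i)** Some algorithm makes at most $e^{\kappa+C\tau}$ calls and has error $O(\varepsilon)$ on every instance with $\eta,\zeta,\eta_g\le\varepsilon$.
>
> **(ii)** Suppose $\kappa\ge C\tau$. For every randomized adaptive algorithm that makes at most $e^{\kappa-C\tau}$ calls, there is an instance with negligible $\eta,\zeta,\eta_g$ on which its error is within a negligible amount of 1.
>
> In (ii), calls may use any point, time and label, and may include the conditional and unconditional denoisers of the constraints. In the conjunction layout these denoisers have negligible error. In the fragment layout they are exact and may be revealed in full, so that only global calls are counted.

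Part (i) follows from Theorem 2.2, and part (ii) is proved in Appendix C.

**Interpretation.** In the hard instances the path (1) exists at all times, and each $A_j$ is a function of $X_{I_j}$. The posterior of $X$ is a point mass, so a denoiser conditioned on $(A,B)$ jointly would find it in one call. The whole cost $e^\kappa$ is thus a price of modularity.

### 2.4 Optimal Steering with Switched Exponents

Let $Q=Q(\cdot\mid b)$ be the law of the chain that starts at $0$ and moves by
$$y_{r,k+1}=y_{r,k}+\delta_{r,k}\,\hat x_k(y_k,b)_r+\sqrt{\delta_{r,k}}\,\xi_{r,k},\tag{2}$$
with independent standard Gaussians $\xi_{r,k}$.

**Algorithm 1 (Feynman–Kac sampler for the path (1)).** Put $\psi_k=g_k(a)^{\gamma(t_k)}$. Start $N$ particles at $0$ with weights $w_0^i=1/N$. For $k=0,\dots,T-1$:

1. Compute $S_k=\sum_iw_k^i\psi_k^i$.
2. Independently $N$ times, draw an ancestor $i$ with probability $w_k^i\psi_k^i/S_k$. Extend it by (2), and give the child the weight $S_k/(N\psi_k^i)$.

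Output the last state of a particle drawn with probability proportional to $w_T^i\psi_T^i$.

The algorithm needs $g_k(a)$ only up to a factor that depends on $a$ and $k$.

> **Theorem 2.2 (Switched Exponents).** Let the supports $I_j$ be arbitrary, and let $\gamma(t)=\mathbf 1\{t\ge t^*\}$. With $N=e^{\kappa+O(\tau)}$ particles, Algorithm 1 has error at most
> $$6\zeta+8\eta_g+12\eta+9\varepsilon.$$

The proof is in Appendix B. Before $t^*$, the unsteered path covers the target within a factor $e^{K(t)+O(\tau)}$. After $t^*$, the steered path covers it within a factor $e^{R(t)+O(\tau)}$. The switching time depends only on the schedules and the dimensions.

### 2.5 Application: Scaffolds, Fragments and Prompts

Suppose that all blocks share one schedule with $\alpha_t^2+\beta_t^2=1$. Then $c_r(t)=d_r\log(1/\alpha_t)$. Writing $d=\sum_j\sum_{r\in I_j}d_r$ and solving $K=R$ gives
$$e^\kappa=\alpha_{\rm end}^{-dD/(d+D)},\qquad \alpha_{t^*}=\alpha_{\rm end}^{\,d/(d+D)}.$$

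The scaffold decoration and fragment linking compositions of Lee et al. are the fragment layout with $m=1$ and $m=2$. There $d$ is the total dimension of the constrained fragments. For a conjunction of $n=m+1$ prompts, $d=mD$ and $e^\kappa=\alpha_{\rm end}^{-D(1-1/n)}$.

## 3 Separations

The following results are proved in Appendix D. We write $K_{\rm end}=K(t_{\rm end})$.

**Time variation is needed.** With one block and $m=1$, the optimal exponent is $K_{\rm end}/2$. Reweighting samples of the global expert can need $e^{K_{\rm end}-O(\tau)}$ of them (Appendix D.1). Constant steering is also suboptimal.

> **Proposition 3.1.** Take one block, $m=1$ and $K_{\rm end}\ge C\tau$, for a large constant $C$. For every $N\le e^{2K_{\rm end}/3-C\tau}$, there is an instance with negligible $\eta,\zeta,\eta_g$ on which Algorithm 1 with $\gamma\equiv1$ has error at least $\frac12-O(\varepsilon)$.

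The cause is a mode whose label becomes recognizable early. Steering moves the particles there before a second, equally likely mode can be recognized.

**Errors add under calibration.**

> **Proposition 3.2.**
>
> **(a)** Exact conditional and unconditional constraint denoisers give a calibrated guide with $\eta_g\le m\varepsilon$. With probability at least $1-\varepsilon$, every evaluation in the run of Theorem 2.2 takes polynomially many denoiser calls.
>
> **(b)** Suppose that the conditional constraint denoisers are learned, with errors $\zeta_j$ defined like $\zeta$, and that the law of each $A_j$ is known. Replacing each denominator by the label average of its numerator gives a calibrated guide with $\eta_g\le\frac52\sum_j(\zeta_j+\varepsilon)$. This takes one constraint call per label value, particle and step.

By (a), Theorem 2.1 also settles the fragment layout when only denoisers are available, the constraint denoisers being exact.

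**Errors can be fatal without calibration.**

> **Proposition 3.3.** Take one block, $m=1$ and $K_{\rm end}\ge C\tau$, for a large constant $C$. Consider any algorithm that sees only the denoiser conditioned on the given $A$, the denoiser conditioned on the given $B$, and the unconditional denoiser. It may make unlimited calls. There is an instance on which its error is at least $1-2/D$, although $\eta$ is negligible and all three denoisers have mean squared error at most $e^{-K_{\rm end}/2+O(\tau)}$ at all times.

## 4 Discussion

**Which heterogeneity matters.** Mismatched schedules across experts can cause collapse, but the constraint experts' schedules do not appear in $\kappa$. Schedules across the blocks of the global expert do matter. In the fragment layout, $R(0)/2\le\kappa\le R(0)$. The lower value is reached by denoising the fragments before the free block. The upper value is reached by denoising a free block of capacity at least $R(0)$ first.

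**Scope.** These are worst-case, high-dimensional statements, and we report no experiments. Particular instances can be far cheaper. The results do not contradict the observation of Lee et al. that schedule alignment hurt performance with five particles.

**Limitations.** The lower bound is in the oracle model. It uses an approximate global denoiser, which we do not claim is efficiently computable. For partially overlapping supports we prove only the upper bound. Guidance scales above one, and label pairs that are atypical under $P$, are not covered. The label averaging in Proposition 3.2(b) is expensive when there are many labels.

## 5 Related Work

**Inference-time steering.** Algorithm 1 is a standard particle method (Del Moral, 2004), applied to the ratio paths of Skreta et al. (2025) and Lee et al. (2026). Unlike their samplers, it proposes with the unguided drift. Golowich et al. (2026) bound particle error by instance-dependent coverage coefficients, and Lemma B.1 is a version of their estimate. Our contribution on this side is to bound coverage by the schedule alone, under learned scores, and to show that the bound is optimal. Normalizing conditional models over labels is the idea behind diffusion classifiers (Li et al., 2023).

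**Time-dependent guidance.** Kynkäänniemi et al. (2024) found empirically that turning guidance off at high noise improves images. Theorem 2.2 gives a worst-case reason for a similar rule in Bayesian composition, together with the switching time.

**Lower bounds.** Gupta et al. (2024) proved that posterior sampling from linear measurements is hard under cryptographic assumptions, even with efficiently computable scores. Their exponential bound does not identify the constant in the exponent. Soiffer et al. (2026) conjecture that inference-time composition is infeasible for certain out-of-distribution targets. Our obstructions occur already for labels drawn from the data law. Hiding a random codebook behind an accurate score oracle comes from the polynomial lower bounds for unconditional sampling of Xun and Price (2026) and Chen et al. (2026). We combine that device with soft covering (Han and Verdú, 1993). To our knowledge, no matching exponent for composition was known.

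## 6 Conclusion

For fragment constraints and for conjunctions, one number computed from the noise schedule gives the worst-case cost of calibrated Bayesian composition. One switch of the exponent attains it. The exact exponent for general overlapping supports remains open.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
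- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- T. Kynkäänniemi et al. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. NeurIPS, 2024.
- Z. Lee et al. On the collapse of generative paths: a criterion and correction for diffusion steering. ICML, 2026. arXiv:2512.10339.
- A. C. Li et al. Your diffusion model is secretly a zero-shot classifier. ICCV, 2023.
- M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. ICML, 2025.
- D. Soiffer, C. Squires, Y. Guan, J. Hartford, P. Ravikumar. Catastrophic compositional generation: why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.
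- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendix

## A Mathematical Preliminaries

"With high probability" (w.h.p.) means except with negligible probability. It is preserved under polynomially many union bounds.

We often use the **ratio bound**. Suppose $U$ has conditional density $p$, and $q$ is a sub-probability density that depends only on the same conditioning. Then Markov's inequality gives $P(q(U)>e^\tau p(U))\le e^{-\tau}$.

Densities of $Y(t)$ are taken relative to the law of the noise alone. For one block, with $\lambda=\lambda_r(t)$, the density given $X_r=x$ is $L(x,y)=e^{\langle x,y\rangle-\lambda|x|^2/2}$. Let $\bar p(y)$ be its average over a standard Gaussian $x$, and put
$$\ell_{r,t}(x,y)=\frac{L(x,y)}{\bar p(y)}=\exp\Big(c_r(t)+\langle x,y\rangle-\frac\lambda2|x|^2-\frac{|y|^2}{2(1+\lambda)}\Big).$$
For several blocks, $L$, $\bar p$ and $\ell$ denote the products.

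Say that $x$ *matches* $y$ at time $t$ if $|\log\ell_{r,t}(x_r,y_r)-c_r(t)|\le2\tau$ in each block concerned. Let $\mu_r$ be the standard Gaussian conditioned on $|x|^2\le d_r$.

**Lemma A.1.** Fix a block and times $t\le t'$. In (a), $\ell$ is evaluated at $X_r$ and its observation.

(a) For any law of $X_r$, w.h.p. $\log\ell_{r,t}\le c_r(t)+\tau$ and $\log(\ell_{r,t'}/\ell_{r,t})\le c_r(t')-c_r(t)+2\tau$.

(b) If $X_r\sim\mu_r$, then w.h.p. $X_r$ matches $Y_r(t)$.

(c) For every $y$, we have $\int\ell_{r,t}(x,y)\,\mu_r(dx)\le2$. Hence $\mu_r\{\log\ell_{r,t}\ge c_r(t)-2\tau\}\le2e^{-c_r(t)+2\tau}$.

(d) Draw at most $2e^{c_r(t_{\rm end})-4\tau}$ independent codewords from $\mu_r$, and select $X_r$ by an independent index. Then w.h.p. $X_r$ is the only codeword that matches $Y_r(t_{\rm end})$.

*Proof.* Write $y=\lambda x+\sqrt\lambda\,\xi$ and $\theta=\lambda/(1+\lambda)$. Then
$$\log\ell_{r,t}=c_r(t)+\frac\theta2(|x|^2-d_r)+\Xi,\qquad \Xi=\frac\theta2(d_r-|\xi|^2)+\frac{\sqrt\lambda}{1+\lambda}\langle x,\xi\rangle.$$
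Gaussian and chi-square tails give $P(|\Xi|>\tau)\le4e^{-\sqrt D/8}$. The middle term is nonpositive and nonincreasing in $t$, which proves (a).

The median of $\chi^2_{d_r}$ is below $d_r$, so $\mu_r$ has at most twice the Gaussian density. Thus $d_r-|X_r|^2\le\tau$ w.h.p. under $\mu_r$, which proves (b). The same density bound proves (c), because $\ell$ has Gaussian mean one. Part (d) follows from (b), (c) and a union bound. ∎

**Lemma A.2.** Let $\epsilon_Q$ be the total variation distance between the law of $(B,Y_{0:T})$ and $P(b)Q(\cdot\mid b)$. Then $\epsilon_Q\le(\zeta+\varepsilon)/2$. Moreover, if $u_k=dP(y_{0:k}\mid b)/dQ(y_{0:k}\mid b)$, then $P(\max_ku_k>2)\le2\epsilon_Q$.

*Proof.* The first claim follows the usual Girsanov argument (see Benton et al., 2024). Within each step, interpolate the SNRs linearly. The true drift of block $r$ is $\delta_{r,k}$ times its posterior mean, which is a bounded martingale. Girsanov's theorem and the orthogonality of martingale increments bound the relative entropy by
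$$\tfrac12\zeta^2+\tfrac12\sum_{k,r}\delta_{r,k}\,\mathbb E|(\bar x_{k+1}-\bar x_k)_r|^2\le\tfrac12(\zeta^2+\varepsilon^2).$$
Now apply Pinsker's inequality.

For the second claim, let $H=\{\max_ku_k>2\}$. Stopping at the first exceedance gives $P(H)\ge2Q(H)$. Hence $P(H)/2\le\epsilon_Q$. ∎

**Lemma A.3.** Suppose that $P(a\mid X,B)=\prod_jP(a_j\mid X_{I_j})$. Suppose also that the law $P(A_j\in\cdot\mid X_{I_j})$ can be recovered from $Y_{I_j}(t_{\rm end})$ with failure probability $e_j$. Then $\eta\le2\sum_je_j$.

*Proof.* Drawing each $A_j$ from its recovered law changes the joint law of $(A,B,Y_T)$ by at most $\sum_je_j$ in total variation. The $j$-th recovered law is within $e_j$ of $\rho_{j,T}$ on average. Apply the triangle inequality. ∎

## B Proof of Theorem 2.2

### B.1 Particle Estimates

Fix the labels. For a function $F$ of the path up to step $k$, put $\widehat Q_kF=\sum_iw_k^iF(y^i_{0:k})$. By induction on $k$, $\mathbb E\,\widehat Q_kF=QF$. Put $z_k=Q\psi_k$, so that $\mathbb ES_k=z_k$.

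**Lemma B.1.** Let $F\ge0$ be a function of the whole path with $QF\le1$, and put $V_k=Q[F\mid y_{0:k}]$. Suppose that $V_{k+1}\le M\psi_k/z_k$ for all $k<T$. Then, for all $k\le T$,
$$\mathbb E|\widehat Q_kV_k-QF|\le T\sqrt{M/N}.$$

*Proof.* Given the particles at step $k$, the quantity $\widehat Q_{k+1}V_{k+1}$ is an average of $N$ i.i.d. variables $S_kV_{k+1}/\psi_k$. These have mean $\widehat Q_kV_k$ and lie in $[0,MS_k/z_k]$. The conditional variance of the average is therefore at most $(M/N)(S_k/z_k)\,\widehat Q_kV_k$.

By Cauchy–Schwarz, the expected absolute increment is at most $\sqrt{M/N}$. Sum the increments, starting from $\widehat Q_0V_0=QF$. ∎

Let $\pi=P(Y_{0:T}\in\cdot\mid a,b)$. By sufficiency, its density relative to $Q$ up to step $k$ is
$$f_k=u_k\,\frac{P(a\mid y_k,b)}{P(a\mid b)}.$$
Let $\mathcal G$ be the event that $f_{k+1}\le M\psi_k/z_k$ for all $k<T$. Define
$$\widehat S(\varphi)=\frac{\widehat Q_T(\psi_T\varphi)}{P(a\mid b)},\qquad e=Q\Big|\frac{\psi_T}{P(a\mid b)}-f_T\Big|.$$

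Take $0\le\varphi\le1$. Lemma B.1 applies to $F=f_T\mathbf 1_{\mathcal G}\varphi$, because $V_{k+1}\le f_{k+1}\mathbf 1\{f_{k+1}\le M\psi_k/z_k\}$. Together with unbiasedness, it gives
$$\mathbb E|\widehat S(\varphi)-\pi\varphi|\le e+2\pi(\mathcal G^c)+T\sqrt{M/N}.$$
Also $|\widehat S(\varphi)/\widehat S(1)-\widehat S(\varphi)|\le|1-\widehat S(1)|$. So the output law is within
$$2e+4\pi(\mathcal G^c)+2T\sqrt{M/N}\tag{B.1}$$
of the target in total variation.

Now average over the labels. Since $\psi_T=g_T(a)$, the mean of $e$ is the $L^1$ distance between $P(b)Q(dy\mid b)g_T(a)$ and the true joint law. Replace $Q$ by $P$, using calibration. Then replace $g_T$ by $\rho_T$, and $\rho_T$ by $P(a\mid y_T,b)$. This gives
$$\mathbb Ee\le2(\epsilon_Q+\eta_g+\eta).\tag{B.2}$$

### B.2 Coverage from Capacity

We now bound $P(\mathcal G^c)$ under the true joint law. First remove three events:

- $\max_ku_k>2$, which has probability at most $2\epsilon_Q$;
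- $g_k(A)<e^{-\tau}\rho_k(A)$ for some $k$, which has probability at most $\eta_g$;
- $P(A\mid Y_T,B)>2\rho_T(A)$, which has probability at most $2\eta$ by the definition of $\eta$.

**Before the switch.** If $t_k<t^*$, then $\psi_k=z_k=1$. With $Y=Y_{k+1}$, Bayes' rule gives
$$\frac{P(A\mid Y,B)}{P(A\mid B)}=\frac{p(Y\mid A,B)}{L(X,Y)}\cdot\ell(X,Y)\cdot\frac{\bar p(Y)}{p(Y\mid B)}.$$
By the ratio bound, the outer factors are at most $e^\tau$ w.h.p. By Lemma A.1(a), the middle factor is at most $e^{K(t_{k+1})+s\tau}$ w.h.p. One grid step raises $K$ by less than one, so $K(t_{k+1})\le\kappa+1$. Hence $f_{k+1}\le e^{\kappa+O(\tau)}$.

**After the switch.** If $t_k\ge t^*$, then
$$\frac{f_{k+1}z_k}{\psi_k}=u_{k+1}\cdot\frac{z_k}{P(A\mid B)}\cdot\frac{P(A\mid Y_{k+1},B)}{P(A\mid Y_T,B)}\cdot\frac{P(A\mid Y_T,B)}{\rho_T(A)}\cdot\frac{\rho_k(A)}{g_k(A)}\cdot\frac{\rho_T(A)}{\rho_k(A)}.$$
The first, fourth and fifth factors are bounded outside the removed events.

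Calibration gives $\sum_az_k(a,b)\le1$. So the second factor is at most $e^\tau$ w.h.p. by the ratio bound. The same holds for the third factor, because $A$ has law $P(\cdot\mid Y_T,B)$ given $B$ and the whole path.

For the last factor, fix $j$ and restrict $X$ and $Y$ to the blocks in $I_j$. Let $\bar p(\cdot\mid\cdot)$ be the transition density under the Gaussian prior. Then
$$\frac{\rho_{j,T}(A_j)}{\rho_{j,k}(A_j)}=\frac{p(Y_T\mid Y_k,A_j)}{p(Y_T\mid Y_k)}=\frac{p(Y_T\mid Y_k,A_j)}{p(Y_T\mid Y_k,X)}\cdot\frac{\ell_T}{\ell_k}\cdot\frac{\bar p(Y_T\mid Y_k)}{p(Y_T\mid Y_k)}.$$
The ratio bound controls the outer factors, and Lemma A.1(a) controls the middle one. Multiplying over $j$, w.h.p.
$$\rho_T(A)/\rho_k(A)\le e^{R(t_k)+O(\tau)}\le e^{\kappa+O(\tau)}.$$

Thus, for a suitable $M=e^{\kappa+O(\tau)}$, the probability $P(\mathcal G^c)$ is at most $2\epsilon_Q+\eta_g+2\eta$ plus a negligible term. Take $N=\lceil T^2M/\varepsilon^2\rceil$. By (B.1) and (B.2), the error is at most $12\epsilon_Q+8\eta_g+12\eta+3\varepsilon$. Lemma A.2 finishes the proof. The number of calls is $O(NT)=e^{\kappa+O(\tau)}$. ∎

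## C Proof of Theorem 2.1(ii)

### C.1 Accurate Oracles That Reveal Little

**Lemma C.1 (Soft covering).** Let $Z_1,\dots,Z_M$ be independent points in the product of balls, whose laws average to $\nu$. Let $\nu_M$ be their empirical law. Suppose that
$$\log M\ge K(t)+(s+2)\tau.\tag{C.1}$$
Then the following are negligible in expectation:

- the total variation distance between the laws of $Y(t)$ under $\nu_M$ and under $\nu$;
- the mean squared error, under $\nu_M$, of the denoiser $\bar x^\nu$ of $\nu$.

*Proof.* Let $p_\nu$ be the density of $Y(t)$ under $\nu$. Put $v(x)=L(x,y)/p_\nu(y)$ and $\vartheta=e^{K(t)+(s+1)\tau}$.

Fix $y$ and a vector-valued function $F$ with $|F|\le1$. Split $Fv$ according to whether $v\le\vartheta$. Use a variance bound on the first part, with $\nu v=1$, and the triangle inequality on the second. This gives
$$\mathbb E|\nu_M(Fv)-\nu(Fv)|\le\sqrt{\vartheta/M}+2\nu(v\mathbf 1\{v>\vartheta\}).$$
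The first term is negligible by (C.1).

Integrate over $y\sim p_\nu$. The last term becomes $2P(v>\vartheta)$, evaluated at $X\sim\nu$ and its observation. Since $v=\ell\,\bar p/p_\nu$, this is negligible by Lemma A.1(a) and the ratio bound.

Taking $F=1$ gives the first claim. Taking $F(x)=(x-\bar x^\nu(y))/(2\sqrt D)$ gives $\nu(Fv)=0$, and the integrated left side is the denoiser's mean absolute error divided by $2\sqrt D$. The error is at most $2\sqrt D$ pointwise, so the second claim follows. ∎

For a list of $M$ points, call $t$ *early* if (C.1) holds, and *late* otherwise. Define the *masked denoiser* of the list as follows.

- At early times, return $\bar x^\nu_t(y)$.
- At late times, return the posterior mean under the uniform law on the points that match $y$. If none match, return $0$.

At late times, this differs from the true denoiser by at most $2\sqrt D$ times the posterior mass of the nonmatching points. The mean of that mass is the probability that the true point fails to match. If each block of each point has marginal law $\mu_r$, this is negligible by Lemma A.1(b). With Lemma C.1, the masked denoiser then has negligible expected mean squared error at every time.

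### C.2 Fragments

**The instance.** For $j=1,\dots,m$, put
$$n_j=\max\{1,\lfloor e^{c_j(t_{\rm end})-c_j(t^*)-4\tau}\rfloor\},\qquad L_j=\lceil e^{c_j(t^*)}\rceil.$$
Let $A$ be uniform on $\mathcal A=\prod_j[n_j]$, and let $B$ be independent and uniform on $\prod_j\mathbb Z_{L_j}$. Draw the following independently:

- *public* codewords $x_j(a_j,i)\sim\mu_j$, for $a_j\in[n_j]$ and $i\in\mathbb Z_{L_j}$;
- uniform shifts $\sigma_j(a)\in\mathbb Z_{L_j}$, for $a\in\mathcal A$;
- free codewords $x_0(a,b)\sim\mu_0$, if there is a free block.

The data are $X=X(A,B)$, where
$$X(a,b)=\Big(x_0(a,b),\ \big(x_j(a_j,\,b_j+\sigma_j(a))\big)_{j=1}^m\Big).$$

Given $A_j$, the fragment $X_j$ is exactly uniform on the row $\{x_j(A_j,i)\}_i$. So the exact constraint experts depend only on the public codewords, which we reveal. We use the exact guide, so $\eta_g=0$.

If $n_j>1$, then $n_jL_j\le2e^{c_j(t_{\rm end})-4\tau}$. If $n_j=1$, then $A_j$ is constant. By Lemmas A.1(d) and A.3, $\eta$ is negligible in expectation.

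Given $B=b$, the data are uniform on the list $\{X(a,b)\}_{a\in\mathcal A}$. Its size satisfies $\log M\ge R(t^*)-O(\tau)=\kappa-O(\tau)$. Given the public codewords, its points are independent. Their laws average to the product $\nu$ of $\mu_0$ and the uniform laws on the public codebooks.

Let the global oracle be the masked denoiser of this list. Then $\zeta^2$ is negligible in expectation. Early answers depend only on public data, and every late time satisfies $K(t)\ge\kappa-O(\tau)$.

**No query matches much of a row.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. They imply the following. Let $\hat\mu$ be the empirical law of $L$ i.i.d. draws from $\mu$, and take a class of sets of VC dimension at most $V$. With probability at least $1-\delta$, every set $H$ in the class satisfies
$$\hat\mu(H)\le2\mu(H)+\frac{4V\log(2L+1)+4\log(4/\delta)}{L}.$$

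The superlevel sets of $\ell_{j,t}(\cdot,y)$, over all $t$ and $y$, are halfspaces in $(x,|x|^2)$. They have VC dimension at most $d_j+2$. Take $\delta=e^{-\sqrt D}$ and use Lemma A.1(c). Then w.h.p., for all $j,t,y$ simultaneously, the fraction of row $A_j$ that matches $y_j$ is at most
$$4e^{-c_j(t)+2\tau}+\frac{\mathrm{poly}(D)}{L_j}\ \le\ e^{-\min\{c_j(t),\,c_j(t^*)\}+3\tau}.\tag{C.2}$$

**Hiding the answer.** Call $\big(\sigma(A),x_0(A,\cdot)\big)$ the *secret*. Condition on the labels, the algorithm's randomness, and all of the construction except the secret. Assume that (C.2) holds.

For any $b$, the blocks of $X(A,b)$ are now independent. The fragments are uniform on their rows, and the free block has law $\mu_0$. So, for fixed $(t,y,b)$, the probability that $X(A,b)$ matches $y$ is at most
$$\exp\Big(-c_0(t)-\sum_{j\ge1}\min\{c_j(t),c_j(t^*)\}+O(\tau)\Big)\le e^{-\min\{K(t),\kappa\}+O(\tau)}.$$
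The inequality follows by considering $t\le t^*$ and $t\ge t^*$ separately. At late times and at $t_{\rm end}$, this bound is $e^{-\kappa+O(\tau)}$.

Run the algorithm against a *censored* oracle, which omits $X(A,b)$ from every late answer. Its queries and its output then do not depend on the secret. The real run is identical unless some late query $(t,y,b)$ of the censored run is matched by $X(A,b)$.

Suppose that the algorithm makes $n\le e^{\kappa-C\tau}$ calls. By a union bound, its real output is matched by $X(A,B)$ at time $t_{\rm end}$ with probability at most $(n+1)e^{-\kappa+O(\tau)}$. This is negligible for large $C$. A true sample is matched w.h.p., by Lemma A.1(b).

So $1-\text{error}$, $\eta$ and $\zeta^2$ are all negligible in expectation over the construction. Some realization makes their sum negligible. ∎

### C.3 Conjunctions

Here $\kappa=mK_{\rm end}/(m+1)$. Let $n=\lfloor e^{(K_{\rm end}-4\tau)/(m+1)}\rfloor$. Let the $m+1$ labels be independent and uniform on $[n]$. Assign to each label tuple an independent codeword from $\mu$. By Lemmas A.1(d) and A.3, $\eta$ is negligible in expectation.

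Each conditional expert is uniform on a list of $M=n^m\ge e^{\kappa-O(\tau)}$ codewords, and the unconditional list is longer. Use masked denoisers for all of them, with $\nu=\mu$ and the early times defined by this $M$.

Define $g_{j,t}$ to be uniform at early times. At late times, take the posterior of $A_j$ among the matching codewords, or the uniform law if none match. Mix it with the uniform law with weight $e^{-\tau}$, so that it is positive.

This guide is calibrated. Its expected total variation distance from $\rho_{j,t}$ is negligible, by Lemma C.1 at early times and by Lemma A.1(b) at late times. Moreover,
$$P\big(g_{j,t}(A_j)<\tfrac12\rho_{j,t}(A_j)\big)\le2\,\mathbb E\,\mathrm{TV}(g_{j,t},\rho_{j,t}).$$
Hence $\eta_g$ is negligible in expectation.

The secret is now the codeword $X(A,B)$, and we censor it from the late answers of all oracles. By Lemma A.1(c), it matches any fixed late query, or any fixed output, with probability at most $e^{-\kappa+O(\tau)}$. The union bound and averaging argument of C.2 complete the proof. ∎

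## D Proofs for Section 3

### D.1 Reweighting and Constant Exponents

**Reweighting.** Let $B$ be constant. Let $A$ be a uniform index into $n=\lfloor e^{K_{\rm end}-4\tau}\rfloor$ independent codewords from $\mu$. By Lemma A.1(d), a true sample is w.h.p. matched by codeword $A$ and by no other. Among $N$ samples drawn independently of $A$, such a point appears with probability at most $N/n$.

**Proof of Proposition 3.1.** Put $n=\lfloor e^{K_{\rm end}/3-2\tau}\rfloor$, and let $C_1$ be a large constant. If $N\le ne^{C_1\tau}$, Theorem 2.1(ii) applies, provided $C$ is large. So assume $N>ne^{C_1\tau}$.

*The instance.* Let $U,A',B'$ be independent and uniform on $[n]$, and let $J$ be an independent fair bit. Put $A=(U,A')$ and $B=(U,B')$. Take independent codewords from $\mu$, and set
$$X=x(U,A',B')\ \text{ if }J=1,\qquad X=x'(U)\ \text{ if }J=0.$$
Use exact denoisers and $\psi_k=\rho_k(A)$. The labels are independent given $X$. So $\eta$ is negligible in expectation, by Lemmas A.1(d) and A.3.

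We have $P(A)=n^{-2}$ and $P(A\mid B)=n^{-1}$. Write $\pi=(\pi^0+\pi^1)/2$ according to the value of $J$. Probabilities below also average over the codebook and the labels.

*Likelihoods at the critical step.* Let $k_0$ be the first step with $K(t_{k_0})\ge\log n$. At this step, w.h.p. the true codeword has $\ell=ne^{\pm O(\tau)}$. In any mixture of codewords, the others contribute at most $e^{O(\tau)}\bar p$ to the density w.h.p., by Lemma A.1(c) and Markov's inequality. The ratio bound also gives $p(Y)\ge e^{-\tau}\bar p(Y)$ and $u_{k_0}\ge e^{-\tau}$ w.h.p.

If $J=1$, the true codeword has weight $1/(2n)$ given $A$, weight $1/(2n)$ given $B$, and weight $1/2$ given both. So, for a suitable constant $C_2$, w.h.p. the path lies in
$$H=\{f_{k_0}\ge ne^{-C_2\tau},\ \ \psi_{k_0}\le n^{-2}e^{C_2\tau}\}.$$
If $J=0$, the true codeword has weight $1/(2n)$ unconditionally and weight $1/2$ given $A$. So w.h.p. $\psi_{k_0}\ge n^{-1}e^{-C_2\tau}$.

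*The mode $J=0$ is retained.* By the ratio bound, w.h.p. $z_k\le e^\tau/n$ for all $k$. Let $\mathcal G_0$ be the event that $\psi_{k_0}\ge n^{-1}e^{-C_2\tau}$ and that, for all $k$, both $u_k\le2$ and $\psi_k\ge e^{-\tau}n^{-2}$. By Lemma A.2 and the ratio bound, $\pi^0(\mathcal G_0)=1-O(\varepsilon)$ on average.

Since $\pi^0\le2P(\cdot\mid B)$, the density of $\pi^0$ relative to $Q$ is at most $2u_k$ up to each step $k$. So Lemma B.1 applies to $F=\mathbf 1_{\mathcal G_0}\,d\pi^0/dQ$ with $M=4e^{2\tau}n$. With probability $1-O(\varepsilon)$, both $\widehat Q_{k_0}V_{k_0}$ and $\widehat Q_TF$ are therefore at least $1/2$.

We have $V_{k_0}\le4ne^{C_2\tau}\psi_{k_0}$. We also have $F\le2f_T$, so (B.2) gives $\mathbb E(\frac12\widehat Q_TF-\widehat S(1))_+=O(\varepsilon)$. Hence, with probability $1-O(\varepsilon)$,
$$S_{k_0}\ge e^{-C_2\tau}/(8n)\quad\text{and}\quad\widehat S(1)\ge1/8.\tag{D.1}$$

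*The mode $J=1$ is lost.* Since $Qf_{k_0}=1$, we have $Q(H)\le e^{C_2\tau}/n$. Thus $Q(\psi_{k_0}\mathbf 1_H)\le n^{-3}e^{2C_2\tau}$. By unbiasedness and (D.1), an ancestor in $H$ is drawn at step $k_0$ with probability at most
$$O(\varepsilon)+8Nn^{-2}e^{3C_2\tau}=O(\varepsilon),$$
provided $C$ is large.

Let $\Omega$ be the set of terminal states matched by $x(U,A',B')$ and by no other codeword. On average, $\pi(\Omega)$ is within a negligible amount of $1/2$, and $\pi(\Omega\setminus H)$ is negligible.

If no ancestor in $H$ is drawn, then $\widehat S(\mathbf 1_\Omega)=\widehat S(\mathbf 1_{\Omega\setminus H})$. The right side has mean $O(\varepsilon)$, by unbiasedness and (B.2). By (D.1), the output lies in $\Omega$ with probability $O(\varepsilon)$.

The mean error is therefore at least $\frac12-O(\varepsilon)$. Discarding the negligible fraction of codebooks with large $\eta$ leaves the required instance. ∎

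### D.2 Proof of Proposition 3.2

**(a)** Fix $j$ and $k$. Let $\bar x(y,a_j)$ and $\bar x(y)$ be the two exact denoisers. Their difference is $\nabla_y\log\rho_{j,k}(a_j)$. Therefore
$$\log\frac{\rho_{j,k}(a_j)|_{y}}{\rho_{j,k}(a_j)|_{0}}=\int_0^1\big\langle y,\ \bar x(vy,a_j)-\bar x(vy)\big\rangle\,dv.$$
The derivative of the integrand is a difference of two posterior variances of $\langle y,X\rangle$. Its absolute value is at most $D|y|^2$.

A Riemann sum with $\lceil D|y|^2/\varepsilon\rceil$ nodes thus has error at most $\varepsilon$. Up to a factor independent of $y$, it gives a function $g_{j,k}$ with $e^{-2\varepsilon}\rho_{j,k}\le g_{j,k}\le\rho_{j,k}$. This guide is calibrated, and $\eta_g\le m\varepsilon$.

With probability at least $1-\varepsilon$, all $NT$ Gaussian vectors in the run have norm at most $\sqrt D+\sqrt{2\log(NT/\varepsilon)}$. The drift is bounded, so all particles then have polynomially bounded norm.

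**(b)** Let $Q_j(\cdot\mid a_j)$ be the chain (2) on $I_j$, driven by the learned conditional denoiser. Its path density is an explicit product of Gaussians. Set
$$g_{j,k}(a_j)=\frac{P(a_j)\,Q_j(y_{0:k}\mid a_j)}{\sum_{a'}P(a')\,Q_j(y_{0:k}\mid a')}.$$
This guide is positive and calibrated.

By Lemma A.2, the true and learned joint laws of label and path are within $\epsilon_j\le(\zeta_j+\varepsilon)/2$ in total variation. Write $Q_j$ also for the learned joint law. Then
$$\frac{g_{j,k}}{\rho_{j,k}}=\frac{Q_j(a_j,y_{0:k})}{P(a_j,y_{0:k})}\cdot\frac{P(y_{0:k})}{Q_j(y_{0:k})}.$$
By the stopping argument of Lemma A.2, the first factor ever falls below $1/2$ with probability at most $2\epsilon_j$. For the second factor, the corresponding event $H$ satisfies $P(H)\le Q_j(H)/2\le(P(H)+\epsilon_j)/2$. So $P(H)\le\epsilon_j$.

The triangle inequality gives $\mathbb E\,\mathrm{TV}(g_{j,T},\rho_{j,T})\le2\epsilon_j$. Since $4^{-m}\ge e^{-\tau}$, we obtain $\eta_g\le5\sum_j\epsilon_j$. ∎

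### D.3 Proof of Proposition 3.3

Put $n=\lfloor e^{K_{\rm end}/2-2\tau}\rfloor$. Draw independently from $\mu$ a grid of points $x(a,b)$, for $a,b\in[n]$, and $D$ further points, which we call *hubs*. Let $A$ and $B$ be independent and uniform, and put $X=x(A,B)$. By Lemmas A.1(d) and A.3, $\eta$ is negligible in expectation.

The three true experts are uniform on row $A$, on column $B$, and on the grid. Let each learned expert be the exact denoiser of the uniform law on the same set *together with all the hubs*.

A learned denoiser differs from the true one by at most $2\sqrt D$ times its posterior weight on the hubs. That weight is at most $(D/n)\,p_{\rm hub}(y)/p_{\rm true}(y)$, so its mean under the true law is at most $D/n$. The mean squared error is therefore at most $4D^2/n=e^{-K_{\rm end}/2+O(\tau)}$.

Give the algorithm the three enlarged sets, as unordered sets. Exchanging $x(A,B)$ with a hub changes none of them. So, given everything the algorithm sees, $x(A,B)$ is uniform on the $D+1$ points common to the enlarged row and column.

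Hence the output is matched by $x(A,B)$, and by no other point, with probability at most $1/(D+1)$. A true sample has this property w.h.p., by Lemma A.1(d). Averaging over the construction gives an instance with negligible $\eta$ and error at least $1-2/D$. ∎
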